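\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{aexample}{Example}
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}

\title{A short proof of the equivalence of Lipschitz surrogates for zero-norm and rank optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the result of Liu, Bi and Pan that seven classes of zero-norm and rank optimization problems, written as mathematical programs with an equilibrium constraint (MPECs), admit a global exact penalty and hence equivalent Lipschitz surrogates. A one-line scalar inequality bounds every penalized objective from below by a capped $\ell_1$ function. The four minimization problems then follow from the continuity of a weighted order statistic, and the three regularized problems from an identity for the capped function. No assumption is added. For the regularized problems the penalty threshold is never larger than the original one, is half of it for the SCAD function, and cannot be lowered in general. An example shows that the result does not extend to the simultaneous rank and zero-norm regularized problem.
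\end{abstract}

\section{Introduction}\label{sec1}

Sparse vectors and low-rank matrices are commonly sought by minimizing the zero-norm or the rank, either under a constraint on a loss function or with the loss added to the objective. Since both functions are discontinuous, they are often replaced by continuous nonconvex surrogates such as SCAD \cite{FanLi01} and MCP \cite{Zhang10}. A surrogate is called equivalent if this replacement leaves the global optimal solution set unchanged.

\medskip

Liu, Bi and Pan \cite{LBP18}, extending \cite{BLP14,BiPan17,BPS17}, obtained a family of equivalent surrogates, one for each function $\phi$ in a class $\Phi$ recalled below. Their main result is that the MPEC reformulation built from $\phi$ has a global exact penalty, from which the surrogate results by minimizing over the dual variable. It is stated for four minimization problems \cite[Theorems 3.1, 4.1, 5.1 and 6.1]{LBP18} and three regularized problems \cite[Theorems 3.2, 4.2 and 5.2]{LBP18}, each with a corollary on the surrogate. Two parts of the proof take most of the effort. The regularized problems rely on \cite[Appendix A, Lemma 1]{LBP18}, which constructs a point $t_0$ where $\phi$ has a prescribed subgradient and then estimates a scalar minimum in three regimes. The minimization problems that mix rank and zero-norm rely on a local estimate, made global by the sequential argument of \cite[Proposition 2.1(b)]{LBP18}. The constant $t_0$ also enters the thresholds in \cite{BiPan18,ZPB20,CLP23}. In another direction, Qian, Pan and Liu \cite{QPL21} used a calmness condition to treat further constraint sets for the rank regularized problem, which we do not consider.

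\medskip

A second line of work deals with surrogates directly, through the capped $\ell_1$ function. Le Thi et al.\ \cite{LeThi15} proved its equivalence to the zero-norm on compact polyhedra and on boxes, and obtained the same for SCAD. Bian and Chen \cite{BianChen20} treated Lipschitz convex losses by a lower bound on the nonzero entries of stationary points. Pan and Chen \cite{PanChen21} and Yu, Bai and Zhang \cite[Theorem 3.3]{YBZ24} treated capped folded concave functions for particular group sparse and factorized low-rank models. The idea of placing a surrogate between the capped $\ell_1$ function and the zero-norm belongs to this literature.

\medskip

The contribution of this paper is to show that this comparison, made for the penalized MPEC, proves all seven theorems together and removes both of the laborious parts above. The only estimate needed on $\phi$ is
\begin{equation}\label{key}
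 \phi(t)+u(1-t)\ \ge\ \theta\,\big[\phi(t)+c(1-t)\big]\ \ge\ \theta,
 \qquad \theta:=\min\{1,u/c\},
\end{equation}
for $t\in[0,1]$ and $u\ge0$, where $c=\phi'_-(1)$. It takes the place of the three-regime lemma. The local-to-global argument is replaced by the observation that one explicit function, defined in \eqref{adef}, is continuous and positive. The proof uses no subdifferential calculus, stationarity condition or argument by contradiction. Beyond elementary facts, it quotes only von Neumann's trace inequality, as \cite{LBP18} also does.

\medskip

Several steps are retained from \cite{LBP18}: the tangent inequality \eqref{tangent}, the variational characterization of the zero-norm and rank (see also \cite[Lemma 2.1]{BPS17}), the passage from uniform partial calmness to exactness, and the truncation of small components. For the group zero-norm and the rank minimization problems alone, the original argument is already short and ours agrees with it in substance. Inequality \eqref{key} is itself a form of the fact that a concave function lies above its chords.

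\bigskip
\noindent
{\bf Notations.} For $X\in\mathbb{R}^{n_1\times n_2}$ with $n_1\le n_2$, the singular values are $\sigma_1(X)\ge\dots\ge\sigma_{n_1}(X)$. We write $\|X\|$, $\|X\|_*$ and $\|X\|_F$ for the spectral, nuclear and Frobenius norms, $\|X\|_1$ and $\|X\|_\infty$ for the entrywise norms, and $\|X\|_0$ for the number of nonzero entries. Von Neumann's inequality \cite[Section 3.3]{HJ91} states that $\langle W,X\rangle\le\sum_i\sigma_i(W)\sigma_i(X)$ for the trace inner product.

\medskip

Throughout, $\phi$ is a real-valued lower semicontinuous (lsc) convex function on $[0,1]$ with
\[
 \phi\ge0,\qquad \phi(t^*)=0\ \text{ for some }t^*\in[0,1),\qquad \phi(1)=1.
\]
Every member of the class $\Phi$ of \cite{LBP18} has these properties. We assume that $c:=\phi'_-(1)$ is finite. This is implicit in \cite{LBP18}, whose proofs all use a penalty parameter proportional to $c$, and the result is false otherwise (Example \ref{ex-sharp} in the Appendix). By convexity,
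\begin{equation}\label{tangent}
 \phi(t)+c(1-t)\ge1\qquad\text{for all }t\in[0,1],
\end{equation}
and $t=t^*$ shows that $c>0$. Finally, $\psi^*(u):=\max_{t\in[0,1]}\{ut-\phi(t)\}$, so that
\begin{equation}\label{conj}
 u-\psi^*(u)=\min_{t\in[0,1]}\big\{\phi(t)+u(1-t)\big\}.
\end{equation}

\section{Uniform partial calmness of the equivalent MPECs}\label{sec2}

We first put the problems of \cite{LBP18} in one notation. Each counts the nonzero members of a list of continuous functions $s_1(x),\dots,s_m(x)\ge0$ on a Euclidean space $\mathbb{X}$, with weights $\lambda_i>0$. It comes with a dual set $\mathcal{W}$, numbers $d_i(w)\in[0,1]$ for $w\in\mathcal{W}$, and a gap function $h$. The table gives three basic cases, all with unit weights. In the first row $\{J_1,\dots,J_m\}$ is a partition of $\{1,\dots,n\}$ and $p\in[1,+\infty]$, and in the last row $i$ runs over the pairs $(j,k)$.
\begin{center}
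\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
 & $s_i$ & $\mathcal{W}$ & $d_i$ & $h$\\ \hline
 group zero-norm of $x$ & $\|x_{J_i}\|_p$ & $[0,1]^m$ & $w_i$ & $\sum_i(1-w_i)\|x_{J_i}\|_p$\\
 ${\rm rank}(X)$ & $\sigma_i(X)$ & $\{\|W\|\le1\}$ & $\sigma_i(W)$ & $\|X\|_*-\langle W,X\rangle$\\
 $\|Y\|_0$ & $|Y_{jk}|$ & $\{\|S\|_\infty\le1\}$ & $|S_{jk}|$ & $\|Y\|_1-\langle S,Y\rangle$
\end{tabular}
\end{center}
For the \emph{rank plus zero-norm} ${\rm rank}(X)+\lambda\|Y\|_0$ with $\lambda>0$, take $x=(X,Y)$ and $w=(W,S)$, join the lists of the last two rows with weights $1$ and $\lambda$, and add their gap functions with the same weights. The \emph{simultaneous rank and zero-norm} is obtained in the same way with $x=X=Y$. In every case put
\[
 R(x):=\sum_{i:\,s_i(x)>0}\lambda_i,\qquad
 N(x):=\sum_i\lambda_is_i(x),\qquad
 \Theta(w):=\sum_i\lambda_i\phi(d_i(w)).
\]
Thus $R$ is the counting function and $N$ is a norm. For $\varrho>0$, the surrogate of \cite{LBP18} and the capped $\ell_1$ function are
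\[
 P_\varrho(x):=\sum_i\lambda_i\big[\varrho s_i(x)-\psi^*(\varrho s_i(x))\big],\qquad
 C_\varrho(x):=\sum_i\lambda_i\min\{1,\varrho s_i(x)/c\}.
\]

\begin{lemma}\label{lemma-chain}
For every $x\in\mathbb{X}$ and $\varrho>0$,
\[
 C_\varrho(x)\le P_\varrho(x)=\min_{w\in\mathcal{W}}\big\{\Theta(w)+\varrho h(x,w)\big\}
 \quad\text{and}\quad
 R(x)=\min_{w\in\mathcal{W}}\big\{\Theta(w):\ h(x,w)=0\big\}.
\]
\end{lemma}
\begin{proof}
The first inequality in \eqref{key} holds because $\phi(t)\ge0$, $1\ge\theta$ and $u\ge\theta c$, and the second is \eqref{tangent} multiplied by $\theta$. With \eqref{conj} and $u=\varrho s_i(x)$, this gives $C_\varrho\le P_\varrho$. Next,
\begin{equation}\label{gap}
 h(x,w)\ge{\textstyle\sum_i}\,\lambda_is_i(x)(1-d_i(w))\ge0,
\end{equation}
by von Neumann's inequality for the second row of the table and trivially for the other two. Conversely, for each $\tau\in[0,1]^m$ there is $w\in\mathcal{W}$ with
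\begin{equation}\label{attain}
 \Theta(w)={\textstyle\sum_i}\,\lambda_i\phi(\tau_i)\quad\text{and}\quad
 h(x,w)={\textstyle\sum_i}\,\lambda_is_i(x)(1-\tau_i).
\end{equation}
Indeed, take $w=\tau$ in the first row; $W=U[{\rm Diag}(\tau)\ \,0]V^{\mathbb{T}}$ in the second, where $U,V$ come from a singular value decomposition of $X$; and $S_{jk}=\pm\tau_{jk}$ with $S_{jk}Y_{jk}\ge0$ in the third. Now \eqref{conj}--\eqref{attain} give the formula for $P_\varrho$. If $h(x,w)=0$, then \eqref{gap} forces $d_i(w)=1$ whenever $s_i(x)>0$, so $\Theta(w)\ge R(x)$. Equality is attained by taking $\tau_i=1$ in \eqref{attain} for these $i$, and $\tau_i=t^*$ for the others.
\end{proof}

Let $D\subseteq\mathbb{X}$ and $F\!:D\to\mathbb{R}$. The original problem, its MPEC, the penalized problem and the surrogate problem are
\begin{align*}
 ({\rm P})\qquad&\min\big\{F(x)+R(x):\ x\in D\big\},\\
 ({\rm MPEC})\qquad&\min\big\{F(x)+\Theta(w):\ h(x,w)=0,\ (x,w)\in D\times\mathcal{W}\big\},\\
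 ({\rm EP}_{\!\varrho})\qquad&\min\big\{F(x)+\Theta(w)+\varrho h(x,w):\ (x,w)\in D\times\mathcal{W}\big\},\\
 ({\rm SP}_{\!\varrho})\qquad&\min\big\{F(x)+P_\varrho(x):\ x\in D\big\}.
\end{align*}
A solution always means a global optimal solution. As in \cite{LBP18}, we assume that $({\rm P})$ has one, and we denote its optimal value by $v^*$. By Lemma \ref{lemma-chain}, $({\rm MPEC})$ also has the optimal value $v^*$, and the projection $(x,w)\mapsto x$ maps the solution sets of $({\rm MPEC})$ and $({\rm EP}_{\!\varrho})$ onto those of $({\rm P})$ and $({\rm SP}_{\!\varrho})$, respectively.

\begin{definition}\label{def-calm}
(see \cite{YeZhu95} and \cite[Section 2]{LBP18}) For $\mu>0$, consider the inequality
\begin{equation}\label{calm}
 F(x)+\Theta(w)+\mu h(x,w)\ge v^*.
\end{equation}
The MPEC is partially calm at a solution if, for some $\mu$, \eqref{calm} holds at all points of $D\times\mathcal{W}$ near that solution. It is uniformly partially calm if, for some $\mu$, \eqref{calm} holds on all of $D\times\mathcal{W}$.
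\end{definition}

To collect the conclusions of \cite{LBP18}, we say that $({\rm P})$ is \emph{exact with threshold} $\overline{\varrho}$ if
\begin{itemize}
 \item[(i)] $({\rm MPEC})$ is uniformly partially calm with $\mu=\overline{\varrho}$;
 \item[(ii)] $({\rm EP}_{\!\varrho})$ and $({\rm MPEC})$ have the same solution set for every $\varrho>\overline{\varrho}$;
 \item[(iii)] $({\rm SP}_{\!\varrho})$ and $({\rm P})$ have the same solution set for every $\varrho>\overline{\varrho}$.
\end{itemize}
All three follow from a condition in which $w$ is absent and $\phi$ enters only through $c$.

\begin{proposition}\label{prop-exact}
If $F+C_{\overline{\varrho}}\ge v^*$ on $D$, then $({\rm P})$ is exact with threshold $\overline{\varrho}$.
\end{proposition}
\begin{proof}
By Lemma \ref{lemma-chain}, for all $(x,w)\in D\times\mathcal{W}$ and $\varrho\ge\overline{\varrho}$,
\[
 F(x)+\Theta(w)+\varrho h(x,w)\ge v^*+(\varrho-\overline{\varrho})h(x,w).
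\]
The case $\varrho=\overline{\varrho}$ is (i). For $\varrho>\overline{\varrho}$ the left side is at least $v^*$, and it equals $v^*$ precisely when $h(x,w)=0$ and $F(x)+\Theta(w)=v^*$, that is, on the nonempty solution set of $({\rm MPEC})$. This is (ii), and projecting onto $x$ gives (iii).
\end{proof}

\section{Equivalent L-surrogates of zero-norm and rank problems}\label{sec3}

We now verify the condition of Proposition \ref{prop-exact}. In this section $\Omega\subseteq\mathbb{X}$ is closed and the loss $f\!:\mathbb{X}\to(-\infty,+\infty]$ is proper and lsc.

\subsection{Minimization problems}\label{sec3.1}

Let $R$ be any of the counting functions of Section \ref{sec2}, let $F=0$, and let $D$ be the closed set $\mathcal{S}:=\{x\in\Omega: f(x)\le\delta\}$, where $\delta\ge0$. As in \cite{LBP18}, assume that $v^*>0$, which means that the origin is not a solution. Define
\begin{equation}\label{adef}
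 a(x):=\max\Big\{\min_{i\in I}s_i(x):\ I\subseteq\{1,\dots,m\},\ {\textstyle\sum_{i\in I}}\,\lambda_i\ge v^*\Big\}.
\end{equation}
For unit weights, $a(x)$ is the $v^*$th largest of the numbers $s_i(x)$. This is the quantity bounded below by $\alpha$ in \cite[Theorems 3.1 and 4.1]{LBP18}. The next theorem contains these two results with their thresholds, and also \cite[Theorems 5.1 and 6.1]{LBP18}, where no threshold is given.

\begin{theorem}\label{thm-min}
For the minimization problem, the following hold.
\begin{itemize}
 \item[(a)] If $a\ge\alpha>0$ on $\mathcal{S}$, then $({\rm P})$ is exact with threshold $c/\alpha$. Such an $\alpha$ exists whenever $\mathcal{S}$ is bounded.
 \item[(b)] Whether or not $\mathcal{S}$ is bounded, $({\rm MPEC})$ is partially calm at each of its solutions.
\end{itemize}
\end{theorem}
\begin{proof}
Let $a(x)\ge\alpha>0$ and let $I$ attain the maximum in \eqref{adef}. For $i\in I$ the $i$th term of $C_{c/\alpha}(x)$ equals $\lambda_i$, and therefore
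\begin{equation}\label{count}
 C_{c/\alpha}(x)\ge v^*\qquad\text{whenever }a(x)\ge\alpha.
\end{equation}
Proposition \ref{prop-exact} gives the first claim. The function $a$ is continuous, and it is positive on $\mathcal{S}$ because $I=\{i:s_i(x)>0\}$ has weight $R(x)\ge v^*$ there. So $a$ has a positive lower bound on $\mathcal{S}$ when $\mathcal{S}$ is bounded, and hence compact. It also has a positive lower bound near any given point of $\mathcal{S}$, which yields (b) by \eqref{count} and Lemma \ref{lemma-chain}.
\end{proof}

\begin{remark}\label{remark-coercive}
For the group zero-norm, \cite[Lemma 3.2]{LBP18} also provides $\alpha$ when $\Omega=\mathbb{R}^n$ and $f(x)=g(Ax-b)$ with $g$ lsc and coercive. Here is a direct proof. The set $\{Ay:R(y)<v^*\}$ is a finite union of subspaces and misses the compact set $\{z:g(z-b)\le\delta\}$, so the two sets are at a distance $\eta>0$. Given $x\in\mathcal{S}$, let $y$ keep the $v^*-1$ largest groups of $x$ and vanish elsewhere. Then $\|x-y\|_\infty\le a(x)$, and hence $\eta\le\|A(x-y)\|_2\le\sqrt{n}\,\|A\|\,a(x)$.
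\end{remark}

\subsection{Regularized problems}\label{sec3.2}

Now let $D=\Omega$ and $F=\nu f$ with $\nu>0$, and let $R$ be the group zero-norm, the rank, or the rank plus zero-norm. In these three cases put, respectively,
\[
 \beta:=\max\Big\{1,\max_i|J_i|^{\frac12-\frac1p}\Big\},\qquad
 \beta:=1,\qquad \beta:=\frac{1}{\min\{1,\lambda\}}.
\]
The Euclidean norm of $\mathbb{X}$ satisfies $\|z\|_{\mathbb{X}}\le\beta N(z)$, by $\|z_{J_i}\|_2\le\beta\|z_{J_i}\|_p$ in the first case and by $\|Z\|_F\le\min\{\|Z\|_*,\|Z\|_1\}$ in the others. Let $x^\varrho$ be obtained from $x$ by setting to zero the groups, singular values or entries with $\varrho s_i(x)\le c$ and keeping the rest.\footnote{This is the truncation of \cite{LBP18}, up to a misprint: in Section 5.2 there, the retained entries are printed as $|Y_{ij}|$, while the proof uses $Y_{ij}$. Similarly, the term $\varrho\|X\|_1$ in Corollary 6.1 there should read $\varrho\lambda\|X\|_1$, as in the penalized problem from which it is derived.} The retained terms of $C_\varrho(x)$ equal $\lambda_i$ and the others equal $\varrho\lambda_is_i(x)/c$, so
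\begin{equation}\label{split}
 C_\varrho(x)=R(x^\varrho)+\frac{\varrho}{c}\,N(x-x^\varrho).
\end{equation}

\begin{theorem}\label{thm-reg}
Let $f$ be Lipschitz on $\Omega$ with constant $L_f>0$, and put $\overline{\varrho}:=c\beta\nu L_f$. If $x^{\overline{\varrho}}\in\Omega$ for every $x\in\Omega$, then $({\rm P})$ is exact with threshold $\overline{\varrho}$.
\end{theorem}
\begin{proof}
For $x\in\Omega$ and $y:=x^{\overline{\varrho}}\in\Omega$, identity \eqref{split} gives
\[
 \nu f(x)+C_{\overline{\varrho}}(x)\ \ge\ \nu f(x)+\nu L_f\|x-y\|_{\mathbb{X}}+R(y)\ \ge\ \nu f(y)+R(y)\ \ge\ v^*.
\]
Apply Proposition \ref{prop-exact}.
\end{proof}

\begin{remark}\label{remark-threshold}
Theorems 3.2, 4.2 and 5.2 of \cite{LBP18} assume $x^\varrho\in\Omega$ for all $\varrho>0$ and give the threshold $\frac{1-t^*}{1-t_0}\,c\beta\nu L_f$, where $t_0\in[0,1)$ satisfies $\frac{1}{1-t^*}\in\partial\phi(t_0)$. A convex function has no positive subgradient to the left of a minimizer, so $t_0\ge t^*$ and the extra factor is at least one. Hence Theorem \ref{thm-reg} implies all three results. For SCAD, $\phi(t)=\frac{(\gamma-1)t^2+2t}{\gamma+1}$ with $\gamma>1$, so $t^*=0$, $t_0=1/2$, and the threshold is halved.
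\end{remark}

It remains to record the regularity of the surrogates, which also comes from Lemma \ref{lemma-chain}.

\begin{corollary}\label{cor-surrogate}
Under the assumptions of Theorem \ref{thm-min}(a) or Theorem \ref{thm-reg}, and for every $\varrho$ above the stated threshold, $P_\varrho$ is an equivalent surrogate for $R$. It is globally Lipschitz and is a difference of two convex functions.
\end{corollary}
\begin{proof}
The equivalence is property (iii). By the table, $B_w:=N-h(\cdot,w)$ is either linear or equal to $\sum_iw_i\|x_{J_i}\|_p$. It is convex and, by norm duality or the triangle inequality, $1$-Lipschitz for the norm $N$. Lemma \ref{lemma-chain} gives $P_\varrho=\varrho N-\max_{w\in\mathcal{W}}\{\varrho B_w-\Theta(w)\}$, and both terms are convex and $\varrho$-Lipschitz for $N$.
\end{proof}

\section{Conclusion}

We have derived the seven exact penalty theorems of \cite{LBP18} and their surrogate corollaries from the single condition $F+C_{\overline{\varrho}}\ge v^*$, which is verified by \eqref{count} for the minimization problems and by \eqref{split} for the regularized ones. The thresholds depend on $\phi$ only through $\phi'_-(1)$. The two examples in the Appendix are not used in the proofs. They show that these thresholds cannot be lowered in general, and that the one model omitted from Theorem \ref{thm-reg} cannot be included.

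\bigskip
\noindent
{\bf\large Appendix}

\begin{aexample}\label{ex-sharp}\upshape
Let $\mathbb{X}=\mathbb{R}$ and let $R$ be the zero-norm, so that $\beta=1$. For $0\le u<c$, the function $t\mapsto\phi(t)+u(1-t)$ has value $1$ and left derivative $c-u>0$ at $t=1$. By \eqref{conj}, $P_\varrho(\alpha)<1$ whenever $\alpha>0$ and $\varrho<c/\alpha$. Consider the minimization problem with $\mathcal{S}=\{\alpha\}$, or the regularized problem with $\Omega=\mathbb{R}$, $f(x)=L_f|x-\alpha|$ and $\alpha=1/(\nu L_f)$. In both, $v^*=1$ and $F(\alpha)=0$. For $\varrho<c/\alpha$ the optimal value of $({\rm EP}_{\!\varrho})$ is thus below $v^*$, and no solution of $({\rm MPEC})$ solves it. So the thresholds of Theorems \ref{thm-min} and \ref{thm-reg} are attained for every $\phi$. If $c=+\infty$, the first problem has no exact penalty parameter.
\end{aexample}

\begin{aexample}\label{ex-simultaneous}\upshape
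The regularized problem with $R(X)={\rm rank}(X)+\lambda\|X\|_0$ was left for future work in \cite[Remark 6.1]{LBP18}. For every $\lambda>0$, we construct a convex Lipschitz $f$ on $\Omega=\mathbb{R}^{4\times4}$ for which, with $\nu=1$, no penalty parameter is exact. Let
\[
 A_\epsilon:=\begin{pmatrix}1+\epsilon&1\\1&1\end{pmatrix},\qquad
 X_\epsilon:=\begin{pmatrix}A_\epsilon&0\\A_1&A_\epsilon\end{pmatrix}.
\]
The matrix $X_0$ has rank $3$ and twelve nonzero entries. Put $v:=R(X_0)=3+12\lambda$. Choose $0<r\le\min\{1,\lambda\}$ so small that every $X$ with $\|X-X_0\|_F\le3r$ has rank at least $3$ and is nonzero in those twelve positions. With $\kappa:=(v+r)/r\ge3$, define
\[
 f(X):=\min_{0\le\epsilon\le r}\big\{\kappa\|X-X_\epsilon\|_F-\epsilon\big\}.
\]
This function is $\kappa$-Lipschitz, and it is convex because $X_\epsilon$ is affine in $\epsilon$. We claim that
\[
 \kappa\|X-X_\epsilon\|_F-\epsilon+R(X)\ge v\qquad\text{for all $X$ and all }\epsilon\in[0,r].
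\]
If $\|X-X_0\|_F>3r$, then $\|X-X_\epsilon\|_F\ge r$ and the claim follows from the choice of $\kappa$. It is also clear if $R(X)\ge v+\min\{1,\lambda\}$. In the remaining case $R(X)=v$, the rank of $X$ is $3$, and its upper right block vanishes. One of its diagonal blocks is then singular, so
\[
 \|X-X_\epsilon\|_F\ge\sigma_2(A_\epsilon)=\epsilon/\sigma_1(A_\epsilon)\ge\epsilon/3,
\]
which proves the claim. Since $f(X_0)\le0$, the matrix $X_0$ solves $({\rm P})$ and $v^*=v$.

On the other hand, $\det X_\epsilon=\epsilon^2$ and $\sigma_3(X_0)>0$ imply $\sigma_4(X_\epsilon)=O(\epsilon^2)$. Taking $t=1$ and $t=t^*$ in \eqref{conj} gives $u-\psi^*(u)\le\min\{1,u\}$ for $u\ge0$. Hence, for any fixed $\varrho$ and all sufficiently small $\epsilon>0$,
\[
 f(X_\epsilon)+P_\varrho(X_\epsilon)\le-\epsilon+v+\varrho\,\sigma_4(X_\epsilon)<v^*.
\]
So $({\rm MPEC})$ is not uniformly partially calm, and none of its solutions solves any $({\rm EP}_{\!\varrho})$.
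\end{aexample}

\end{document}
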